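# A TOWER LAW FOR PILOT FORECASTS: COMPARING LASSO-CORRECTED SOURCES AT A LATER BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pilot is bought to decide which predictor deserves a larger label budget. For linear corrections of a synthetic source, a bounded risk at any fixed multiple of the pilot budget can be estimated at the parametric rate. We determine what happens when the correction is a Lasso. The setting is a $d$-dimensional Gaussian mean model with known variance, a known well-conditioned square dictionary, and a penalty equal to a fixed multiple of the final noise level. Let the final budget be $r$ times the pilot, with $r\ge r_0>1$. For large $d$ and the worst dictionary, the minimax error of forecasting the normalized risk is

$$\exp\{-\Theta(1+(\log^*d-\log^*r)_+)\},$$

where $\log^*$ counts iterated logarithms. Consistent forecasts therefore exist for every fixed $r$, but uniform accuracy $\epsilon$ requires $d$ to be a tower of exponentials of height $\Theta(\log(1/\epsilon))$. The lower bound holds for dictionaries within any fixed distance of orthonormal, and it applies to choosing the better of two sources. The upper bound simulates the Lasso on labels that have not been bought.

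## 1 INTRODUCTION

A learner with several cheap sources must decide which one to correct with real labels. What matters is the error after those labels arrive, and the available evidence is a smaller pilot. Anonymous (2027) solves this problem for *hard corrections*, which refit a subspace fixed before the pilot is seen. The future risk is then quadratic in the unknown target, and one pilot supports comparisons at all later budgets.

A sparse correction lets the real labels choose the directions to repair. Its risk at the current budget is still easy to estimate, by Stein's formula. We ask how well its risk at a *later* budget can be estimated, by any method.

**A worked one-coordinate example.** Let a source error have density $\phi_1(x)(1+s\sin 6x)$, where $\phi_1$ is the standard normal density and $s=\pm1$ is unknown. Adding Gaussian noise of variance $u$ damps the oscillation to amplitude $\exp\{-18u/(1+u)\}$. This is $e^{-9}$ for a final sample with $u=1$, and $e^{-12}$ for a pilot half as large. To detect $s$ from independent coordinates, the pilot needs about $e^6\approx400$ times as many as the final sample.

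Thresholding responds to the oscillation, so the final fit can depend on something the pilot barely sees. Small correlations between dictionary columns let this effect feed into itself. Each repetition reduces its influence on the risk by a constant factor and makes it exponentially harder to detect.

**What the paper establishes.** For the model of Section 2, Theorem 1 gives a forecast that is valid for every target and every dictionary in a well-conditioned class. Theorem 2 constructs a nearly orthonormal dictionary and two sources that no rule can rank much more finely. The bounds match up to constants in the exponent, jointly in the dimension and in budget ratios bounded away from one. The forecastable ratio tends to infinity with $d$, but more slowly than every iterate $\log\log\cdots\log d$.

**Connection to prior guarantees.** Risk estimation at the observed budget is classical (Stein, 1981), and its accuracy for the Lasso is known (Bellec & Zhang, 2021). Nonsmooth additive functionals have logarithmic rates (Lepski et al., 1999; Cai & Low, 2011), and species counts have a logarithmic forecasting horizon (Orlitsky et al., 2016). These results concern a single layer of nonlinearity. We know of no earlier $\log^*$ minimax rate for risk estimation. Appendix D identifies the ideas borrowed in the proofs.

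## 2 A FROZEN SOURCE AND A SPARSE CORRECTION

Consider balanced Gaussian regression with target $f\in\mathbb R^d$ and known noise variance. The pilot has $p$ labels. The final sample retains them and has $N=rp$ labels. In units of the final standard error, the sufficient statistics are

$$\overline Y=f+Z,\qquad Y=\overline Y+\sqrt{r-1}\,Z',$$

with $Z,Z'$ independent standard normal vectors. Only the pilot $Y\sim N(f,rI)$ is observed.

**What is known.** A recipe consists of a frozen source $G\in\mathbb R^d$, an invertible dictionary $X\in\mathbb R^{d\times d}$, and a penalty $\lambda>0$. Its final predictor is

$$\widehat f_G=G+X\widehat\beta,\qquad \widehat\beta=\arg\min_\beta\ \tfrac12\|\overline Y-G-X\beta\|^2+\lambda\|\beta\|_1 .$$

For $\rho\in(0,1)$, the class $\mathcal X_\rho$ contains the dictionaries for which

$$B:=I-(X^\top X)^{-1}\quad\text{satisfies}\quad\|B\|_{\rm op}\le\rho .$$

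Small $\rho$ means nearly orthonormal columns. Both $\lambda$ and $\rho$ are fixed, and constants $c,C$ may depend on them.

**What is forecast.** Define the normalized risk and its minimax forecasting error by

$$R_G(f)=\frac1d\,\mathbb E\|\widehat f_G-f\|^2,\qquad \mathcal E(d,r)=\sup_{X\in\mathcal X_\rho}\ \inf_{\widehat R}\ \sup_{f\in\mathbb R^d}\mathbb E|\widehat R(Y)-R_G(f)| .$$

The forecaster knows the recipe and may randomize. By translation, $\mathcal E$ does not depend on $G$. Large $d$ helps the forecaster, because the risk averages over more coordinates.

The realized normalized loss, and its conditional expectation given the pilot, are both within $C/\sqrt d$ of $R_G(f)$ in mean (Appendix A.1). This is negligible at the rates below, so either can replace $R_G$ as the target.

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$. Define

$$\log^*x=\min\{k\ge0:x\le\operatorname{tow}(k)\},\qquad \Delta=(\log^*d-\log^*r)_+ .$$

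## 3 SIMULATE FIRST: RUNNING THE LASSO ON LABELS NOT YET BOUGHT

Let $\psi$ clip each coordinate to $[-\lambda,\lambda]$, and write $b=X^{-1}(\overline Y-G)$. The dual variable $v=X^\top(\overline Y-\widehat f_G)$ is the unique solution of

$$v=\psi(b+Bv),\qquad\text{and}\qquad \widehat f_G-f=Z-X^{-\top}v. \tag{1}$$

Iteration of (1) converges at rate $\rho$. Its linear step can be applied directly to a noisy observation of the current iterate. Its clipping step can also be applied, at a price. Lemma 5 converts a Gaussian observation of $x$ into an *exactly* Gaussian observation of a random number close to $\psi(x)$, with exponentially larger noise.

**Theorem 1 (A forecast for every well-conditioned dictionary).** *Fix $\lambda>0$ and $\rho\in(0,1)$. For all $d\ge1$ and $r\ge1$,*

$$\mathcal E(d,r)\le C\rho^{\Delta/2}.$$

*Proof idea.* Simulate $m$ iterations. Approximation errors perturb the unobserved iterates, where the contraction in (1) controls them. The observation noise grows as a tower of height $m$, but it is Gaussian with known variance, so its contribution to the loss can be subtracted. Averaging over $d$ coordinates permits $m$ of order $\Delta$. Appendix B gives the details.

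**Algorithm 1: forecast the final risk with $m$ simulated iterations**

1. **Draw the future noise.** Generate $W\sim N(0,I)$. The unobserved vector $b=X^{-1}(f+W-G)$ has the law of the final input to (1).
2. **Split the pilot.** From $X^{-1}(Y+W-G)$ produce $T_1,\dots,T_m$, independent $N(b,2mrI)$ given $W$. Set $V_0=0$ and $\tau_0=0$.
3. **Iterate.** For $k=1,\dots,m$, add fresh $N(0,\tau_{k-1}^2(I-B^2))$ noise to $T_k+BV_{k-1}$. Apply Lemma 5 independently to each coordinate, with $\sigma^2=2mr+\tau_{k-1}^2$ and $\epsilon=\rho^m$. Call the output $V_k$ and its noise level $\tau_k$.
4. **Report.** Return $\widehat R=d^{-1}\{\|W-X^{-\top}V_m\|^2-\tau_m^2\operatorname{tr}(I-B)\}$.

## 4 HIDING THE BETTER SOURCE FROM THE PILOT

Algorithm 1 spends one exponential per iteration. The next theorem shows that a tower of comparable height is unavoidable, even when only the sign of a contrast is requested.

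**Theorem 2 (Two sources that cannot be ranked).** *Fix $\lambda>0$, $\rho\in(0,1)$ and $r_0>1$. There are $c,C,d_0>0$, depending only on these numbers, such that the following holds for all $d\ge d_0$ and $r\ge r_0$. There exist $X\in\mathcal X_\rho$ and sources $G_+,G_-$ such that every rule selecting $\widehat G\in\{G_+,G_-\}$ from the pilot has a target $f$ with*

$$\mathbb P\Big\{R_{\widehat G}(f)-\min_\pm R_{G_\pm}(f)\ge ce^{-C\Delta}\Big\}\ge0.48 .$$

*Proof idea.* Arrange the coordinates in layers, so that (1) acts as a decoder. The target encodes bits that the final sample recovers reliably, while the pilot learns each with probability at most $\eta$.

A new stage spreads $L$ bits over $O(L)$ old bits, using a Hadamard matrix and two distributions with identical low frequencies. Any $\sqrt L$ old bits reveal nothing about a new bit, yet two clipping layers recover it. Choosing $L$ as a power of $1/\eta$ replaces $\eta$ by $\exp(-\eta^{-1/8})$. The number of coordinates per bit grows only by a constant factor.

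After $\Delta+O(1)$ stages, the pilot is almost independent of the entire message. The decoded message still occupies a fraction $e^{-O(1+\Delta)}$ of the coordinates, and a final layer lets it decide which source is better. Appendix C gives the construction and controls the feedback caused by the symmetry of $B$.

## 5 THE SCOPE OF A FORECAST

**Corollary 3 (The tower law).** *Under the assumptions of Theorem 2,*

$$ce^{-C\Delta}\le\mathcal E(d,r)\le C\rho^{\Delta/2}.$$

*Hence, as $d\to\infty$ with $r\ge r_0$, uniformly consistent forecasting is possible if and only if $\log^*d-\log^*r\to\infty$. For fixed $r>1$, the dimension beyond which $\mathcal E(d,r)\le\epsilon$ is $\operatorname{tow}(\Theta(\log(1/\epsilon)))$ as $\epsilon\to0$.*

*Proof.* Selecting the source with the smaller forecast has regret at most the sum of the two absolute forecasting errors. Theorem 2 therefore gives the lower bound, and Theorem 1 is the upper bound. The consequences follow from the definition of $\Delta$. ∎

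Table 1: Error in estimating a bounded normalized risk at budget ratio $r$.

| Correction | Ratio | Error | Source |
|---|---|---|---|
| Fixed subspace | $r\ge1$ | $O(r/\sqrt d)$ | Score of Anonymous (2027) |
| Lasso, $X\in\mathcal X_\rho$ | $r=1$ | $O(1/\sqrt d)$ | Bellec & Zhang (2021) |
| Lasso, orthonormal $X$ | $r=o(\log d)$ | $o(1)$ | One deconvolution; Appendix B.2 |
| Lasso, worst $X\in\mathcal X_\rho$ | $r\ge r_0>1$ | $e^{-\Theta(1+\Delta)}$ for $d\ge d_0$ | Corollary 3 |

**What this changes for certificates.** For $K$ recipes with dictionaries in $\mathcal X_\rho$ and penalty $\lambda$, Theorem 1 and Markov's inequality give a simultaneous radius $CK\rho^{\Delta/2}/\delta$ at confidence $1-\delta$. Conversely, consider the two-source menu of Theorem 2. Any regret certificate with uniform 90% coverage is at least $ce^{-C\Delta}$ with probability at least $0.38$ at some target. In particular, no uniform guarantee of order $1/\log\log d$ exists, even if the pilot holds 99% of the final labels.

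## 6 DISCUSSION

Assessing a current fit and planning a larger one have comparable difficulty for linear corrections. For the Lasso, the first task has a parametric rate and the second has a $\log^*$ rate. Known variance, strong convexity and near-orthogonality do not close the gap. Faster guarantees for sample-size planning must use further structure in the dictionary or the target.

The results are worst-case statements. The hard dictionary is constructed for the given $d$ and $r$, and the constants are poor. Algorithm 1 establishes attainability and is not practical. No experiments are reported, because the rate cannot be observed at feasible dimensions. The exact constant in the exponent, ill-conditioned dictionaries, and penalties that grow with $d$ are not settled here.

## A COMMON TOOLS

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density. For $x,y\ge1$,

$$\log^*(e^x)=1+\log^*x,\qquad \log^*(xy)\le1+\max(\log^*x,\log^*y).$$

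Thus fixed powers and constant factors change $\log^*$ by a bounded amount.

### A.1 THE FIXED-POINT EQUATION

The optimality condition $v\in\lambda\,\partial\|\widehat\beta\|_1$ is equivalent to $v=\psi(v+\widehat\beta)$. Since $v=X^\top X(b-\widehat\beta)$, we have $v+\widehat\beta=b+Bv$. This proves (1).

The map $w\mapsto\psi(b+Bw)$ is a $\rho$-contraction. Its fixed point is therefore unique, and every $w$ satisfies

$$\|v-w\|\le(1-\rho)^{-1}\|\psi(b+Bw)-w\|. \tag{2}$$

In particular, $v$ is $(1-\rho)^{-1}$-Lipschitz in $b$. With $\zeta=X^{-1}Z\sim N(0,I-B)$, every $w$ also satisfies

$$\|Z-X^{-\top}w\|^2=\|Z\|^2-2\langle\zeta,w\rangle+w^\top(I-B)w. \tag{3}$$

Since $\|v\|_\infty\le\lambda$ and $\|X^{-1}\|_{\rm op}^2\le2$, we have $R_G(f)\le C$ for all $f$.

The function $F(Z)=\|Z-X^{-\top}v\|$ is $C$-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}(F^2)\le C\,\mathbb EF^2\le Cd$. Hence $\mathbb E|F^2/d-R_G(f)|\le C/\sqrt d$. By Jensen's inequality, the same bound holds for the conditional expectation of $F^2/d$ given $Y$.

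### A.2 TWO DENSITIES WITH THE SAME LOW FREQUENCIES

Let $q$ be the probability density proportional to $\{\sin(x/6)/x\}^6$. It is even and bounded, with finite fourth moment. Its characteristic function $\widehat q$ is a positive multiple of the sixfold convolution of the indicator of $[-1/6,1/6]$. Thus $\widehat q$ is nonnegative, continuously differentiable, and zero outside $(-1,1)$.

**Lemma 4 (Separated signs).** *The functions $q_\pm(x)=q(x)(1\pm\sin2x)$ are bounded probability densities with mean zero and finite fourth moment. Their characteristic functions agree on $[-1,1]$. There is a numerical $\gamma_0>0$ with $\int\operatorname{sign}(x)q_\pm(x)\,dx=\pm2\gamma_0$.*

*Proof.* The Fourier transform of $q(x)\sin2x$ is a combination of $\widehat q(\cdot\pm2)$, so it vanishes on $[-1,1]$. This gives the mass, the mean and the agreement. The remaining bounds follow from $q_\pm\le2q$. Fourier inversion, with a factor $e^{-\delta x}$ and $\delta\downarrow0$, gives

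$$2\int_0^\infty q(x)\sin2x\,dx=\frac2\pi\int_{-1}^1\frac{\widehat q(\xi)}{4-\xi^2}\,d\xi>0.\qquad∎$$

## B THE SIMULATION GUARANTEE

### B.1 CLIPPING AN UNOBSERVED MEAN

**Lemma 5 (Exact Gaussian re-encoding).** *Let $\sigma\ge1$, $0<\epsilon\le1$, and $\tau=\exp(C\sigma^2/\epsilon^2)$ with $C$ sufficiently large. There is a Markov kernel which, for every $x\in\mathbb R$, maps $N(x,\sigma^2)$ to $\nu_x*N(0,\tau^2)$. Here $\nu_x$ is a probability measure satisfying*

$$\int(w-\psi(x))^2\,\nu_x(dw)\le C\epsilon^2 .$$

*Proof.* Define the real function $h$ by $\widehat h(\xi)=\widehat q(\epsilon\xi)e^{\sigma^2\xi^2/2}$. Cauchy–Schwarz and Plancherel give

$$M:=\|h\|_1\le C(\|\widehat h\|_2+\|\widehat h'\|_2)\le Ce^{\sigma^2/\epsilon^2}.$$

Moreover, $\int h=1$, and $h*\phi_\sigma$ is the density of $\epsilon\Xi$ for $\Xi\sim q$. The choice of $\tau$ makes $\tau/M^2$ exceed any prescribed constant. Set

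$$K(z\mid y)=(1-\tau^{-4})\int h(u)\,\phi_\tau\big(z-\psi(y+u)\big)\,du+\tau^{-4}\phi_{\sqrt2\tau}(z).$$

This integrates to one in $z$. We check that it is nonnegative.

If $|z|\le\tau^{3/2}$ and $|w|\le\lambda$, then

$$|\phi_\tau(z-w)/\phi_\tau(z)-1|\le C\tau^{-1/2}\le1/M.$$

Since $\int h=1$ and $\|h\|_1=M$, the integral in $K$ is nonnegative.

If $|z|>\tau^{3/2}$, the absolute value of that integral, divided by $\phi_{\sqrt2\tau}(z)$, is at most

$$\sqrt2M\exp\Big(-\frac{z^2}{4\tau^2}+\frac{\lambda|z|}{\tau^2}\Big)\le\sqrt2Me^{-\tau/8}\le\tau^{-4}.$$

The second term of $K$ then dominates the first. Thus $K$ is a Markov kernel.

Averaging over $y\sim N(x,\sigma^2)$ replaces $h$ by $h*\phi_\sigma$. The output has the asserted form, with

$$\nu_x=(1-\tau^{-4})\operatorname{Law}\{\psi(x+\epsilon\Xi)\}+\tau^{-4}N(0,\tau^2).$$

Its mean squared distance from $\psi(x)$ is at most $\epsilon^2\mathbb E\Xi^2+\tau^{-4}(\tau^2+\lambda^2)\le C\epsilon^2$. ∎

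### B.2 PROOF OF THEOREM 1

**The split.** Given $W$, the vector $X^{-1}(Y+W-G)$ has law $N(b,r(I-B))$. Add independent noise to obtain $T\sim N(b,2rI)$. Draw independent $E_1,\dots,E_m\sim N(0,2mrI)$, with average $\overline E$. A covariance calculation shows that the vectors $T_k=T+E_k-\overline E$ are independent $N(b,2mrI)$.

**The unobserved iterates.** Given $W$, define a Markov chain with $w_0=0$. Given $w_{k-1}$, the coordinates of $w_k$ are independent with laws $\nu_{(b+Bw_{k-1})_j}$, using the parameters of step $k$. We claim that, given $W$,

$$V_k\ \overset{\rm law}{=}\ w_k+\tau_kZ_k,\qquad Z_k\sim N(0,I)\text{ independent of }w_k .$$

This holds for $k=0$. Suppose it holds for $k-1$. Given $W$, the vector $T_k$ is independent of $V_{k-1}$. The input to the kernel therefore has the law of $b+Bw_{k-1}$ plus independent $N(0,(2mr+\tau_{k-1}^2)I)$ noise. Applying Lemma 5 conditionally on $w_{k-1}$ proves the claim.

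Let $v$ solve (1) for this $b$, and put $e_k=(\mathbb E\|w_k-v\|^2/d)^{1/2}$. Then $e_0\le\lambda$ and $e_k\le\rho e_{k-1}+C\rho^m$. Hence $e_m\le C\rho^m$.

**The error.** There are three contributions.

1. The difference between $\widehat R$ and $d^{-1}\|W-X^{-\top}w_m\|^2$ consists of centered linear and quadratic forms in $Z_m$. Its mean absolute value is at most $C\tau_m^2/\sqrt d$.
2. Replacing $w_m$ by $v$ costs at most $Ce_m$, by Cauchy–Schwarz.
3. The quantity $d^{-1}\|W-X^{-\top}v\|^2$ has the law of the final normalized loss. It is within $C/\sqrt d$ of $R_G(f)$ in mean.

Therefore

$$\mathbb E|\widehat R-R_G(f)|\le C\rho^m+C\tau_m^2/\sqrt d. \tag{4}$$

**The number of iterations.** For $\Lambda=Cmr\rho^{-2m}\ge3$, we have $\tau_k^2\le\exp\{\Lambda(1+\tau_{k-1}^2)\}$. The numbers $u_k=2\Lambda(1+\tau_k^2)$ satisfy $u_0=2\Lambda$ and

$$u_k\le4\Lambda e^{u_{k-1}/2}\le e^{u_{k-1}}.$$

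It follows that $\log^*(\tau_m^2)\le m+\log^*(2\Lambda)\le2m+\log^*r+C_0$ for a constant $C_0$.

Take $m=\lfloor(\Delta-C_0-2)/2\rfloor$. If $m\ge1$, then $\log^*(\tau_m^2)\le\log^*d-2$, so $\tau_m^2\le\log d$. Since $(\log d)/\sqrt d\le C\rho^{\log^*d}$, the bound (4) is at most $C\rho^{\Delta/2}$. If $m<1$, then $\Delta$ is bounded and $\widehat R=0$ suffices. ∎

For an orthonormal dictionary, $B=0$ and one iteration is exact. Taking $\epsilon^2$ to be a large multiple of $r/\log d$ gives the third row of Table 1.

## C THE TOWER LOWER BOUND

Constants in this appendix may also depend on $r_0$. Decreasing $\rho$ shrinks $\mathcal X_\rho$, so we may assume $\rho\le1/2$ and $(1-\rho)r_0>1$. Put $\kappa=\rho/2$ and $r'=(1-\rho)r$.

### C.1 CARRIERS

A *carrier* of size $D$ with $n$ *ports* consists of the following objects.

- There are $D$ coordinates, partitioned into layers. The last layer consists of the $n$ ports.
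- A public random seed, with finitely many values, determines a symmetric matrix $B$. Its nonzero entries join consecutive layers, and each block between two layers has norm at most $\kappa$.
- An encoder draws $\beta\in\mathbb R^D$ given the seed and a message $s\in\{\pm1\}^n$. The seed is independent of the message.

Separating even and odd blocks shows that $\|B\|_{\rm op}\le2\kappa=\rho$.

Given $B$, draw $\zeta\sim N(0,I-B)$ independently of $\beta$, and solve

$$v=\psi(z),\qquad z=\beta+\zeta+Bv.$$

The *view* consists of the seed and a draw from $N(\beta,r'I)$. The following definitions average over the seed, the encoder and the noise.

- A carrier is *$\gamma$-informative* if $\mathbb E[s_jv_j]\ge\gamma\lambda$ for every message and every port $j$.
- It is *$\epsilon$-reliable* if $\mathbb P(s_jz_j<2\lambda)\le\epsilon$ for every message and every port. Outside this event, $v_j=\lambda s_j$.
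- It has *leakage* at most $\eta$ if changing one bit of any message changes the law of the view by at most $\eta$ in total variation.

**Averages over ports suffice.** Suppose one of the first two bounds holds, for every message, on average over the ports. Add to the seed a uniformly random signed permutation $\Pi$ of the ports. Encode $\Pi^{-1}s$, then replace $(B,\beta)$ by $(\Pi B\Pi^\top,\Pi\beta)$.

Since $\psi$ is odd, the solution becomes $\Pi v$. Each new port corresponds to a uniform old port, independent of the encoded message $\Pi^{-1}s$. The bound now holds at every port. Size is unchanged and leakage does not increase. We apply this symmetrization after each construction below.

**Attaching a layer.** Take disjoint, independently randomized copies of a carrier. Let $v^0$ collect their port values when each is solved in isolation. Attach $n'$ new coordinates with $\beta=0$, joined to the old ports by a block $\kappa'U$, where $\kappa'\le\kappa$ and $\|U\|_{\rm op}\le1$. On the new layer,

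$$z=\kappa'Uv^0+\zeta_{\rm new}+e,\qquad \zeta_{\rm new}\sim N(0,I),\qquad \|e\|\le2\kappa'^2\lambda\sqrt{n'}. \tag{5}$$

To see this, note that the noise on the old coordinates keeps its law, because its covariance is the corresponding principal submatrix. The old coordinates solve their original equation with an extra input of norm at most $\kappa'\lambda\sqrt{n'}$. By (2), they move by at most twice this amount. This proves (5). We never use independence between its three terms.

### C.2 RESTORING A MESSAGE

**Lemma 6 (Voting).** *Suppose a carrier is $\gamma$-informative, with size $D$, $n$ ports and leakage at most $\eta$. For every integer $J\ge1$ and $0<\kappa'\le\kappa$, there is an $\epsilon$-reliable carrier with size $JD+n$, $n$ ports and leakage at most $J\eta$, where*

$$\epsilon\le C\exp(-c\kappa'^2\gamma^2J)+\frac{64\kappa'^2}{\gamma^2J}.$$

*Proof.* Encode the same message in $J$ independent copies, and attach a layer with $U=J^{-1/2}[I,\dots,I]$. The leakage bound follows by changing one copy at a time.

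Put $M=\kappa'\gamma\lambda\sqrt J$. We may assume $M\ge8\lambda$, since otherwise the bound on $\epsilon$ is trivial. The mean of $s_j\kappa'(Uv^0)_j$ is at least $M$. Thus $s_jz_j\ge2\lambda$ unless one of the three terms in (5) contributes an adverse error exceeding $M/4$.

For the first term, Hoeffding's inequality bounds the probability by $e^{-\gamma^2J/32}$. For the second, the Gaussian tail is at most $e^{-M^2/32}$. For the third, the fraction of affected ports is at most $64\kappa'^4\lambda^2/M^2$. Add these bounds and symmetrize. ∎

### C.3 SPREADING A MESSAGE

**Lemma 7 (Spreading).** *There are constants $\epsilon_0\in(0,1/4]$ and $J_0$ with the following property. Suppose a carrier is $\epsilon_0$-reliable, with size $D$, $n$ ports and leakage at most $\eta$. Let $L$ be a power of four with $J_0L\eta\le1$. Then there is a $\gamma_0$-informative carrier with size $J_0LD+nL$, $nL$ ports and leakage at most $(J_0L\eta)^{\sqrt L}$.*

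*Proof.* Let $a\in(0,1/2]$ be a small constant, to be chosen. Set $\epsilon_0=a^4$ and $J_0=\lceil a^{-4}\rceil$. Let $H$ be an $L\times L$ orthogonal Hadamard matrix, with entries $\pm L^{-1/2}$.

*Encoding.* The new message is $(s_{jl})_{j\le n,\,l\le L}$. Draw independent $g_{jl}\sim q_{s_{jl}}$, and put $t_j=Hg_j\in\mathbb R^L$. Given these variables, draw independent signs $\xi_{jik}$ with

$$\mathbb E[\xi_{jik}\mid g]=\sin(at_{ji}),\qquad i\le L,\quad k\le J_0 .$$

Use $J_0L$ copies of the old carrier. Copy $(i,k)$ encodes $(\xi_{jik})_{j\le n}$. Attach $nL$ new ports with $\kappa'=\kappa$ and

$$(Uv^0)_{j\cdot}=J_0^{-1/2}\sum_{k}H^\top v^0_{j\cdot k}.$$

The rows of $U$ are orthonormal.

*Decoding.* Put $\overline v_{ji}=(\lambda J_0)^{-1}\sum_kv^0_{jik}$. We compare it with $at_{ji}$ in three steps.

1. Reliability gives $\mathbb E(v^0_{jik}/\lambda-\xi_{jik})^2\le4\epsilon_0$.
2. Given $g$, the average of the $J_0$ signs has variance at most $1/J_0$.
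3. We have $|\sin x-x|\le x^2$. The $g_{jl}$ are independent and centered with bounded fourth moments, so $\mathbb Et_{ji}^4\le C$ uniformly in $L$.

Together these give $\mathbb E(\overline v_{ji}-at_{ji})^2\le Ca^4$. By (5) and the orthogonality of $H$,

$$\frac{z_{jl}}{\kappa\lambda a\sqrt{J_0}}=g_{jl}+e'_{jl},\qquad \frac1{nL}\sum_{j,l}\mathbb E(e'_{jl})^2\le Ca^2 .$$

Here $C$ does not depend on $a$, on $L$, or on the old carrier.

Since $a\sqrt{J_0}\ge1/a$, we have $v_{jl}=\lambda\operatorname{sign}(g_{jl})$ unless $|e'_{jl}|>\sqrt a$ or $|g_{jl}|\le\sqrt a+a/\kappa$. By Markov's inequality and the boundedness of $q_\pm$, the average probability of these events is at most $C\sqrt a$. Lemma 4 gives

$$\frac1{nL}\sum_{j,l}\mathbb E[s_{jl}v_{jl}]\ge\lambda(2\gamma_0-C\sqrt a).$$

Choose $a$ so that the right side is at least $\lambda\gamma_0$, and symmetrize.

*Leakage.* Change one bit $s_{jl}$. Condition on every $g$-variable except $g_{jl}$, and on all signs $\xi_{j'ik}$ with $j'\ne j$. These variables are independent of $g_{jl}$, and their law does not involve $s_{jl}$.

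Each old copy now has exactly one unspecified bit, at port $j$. Its two possible view laws $P_\pm$ are within $\eta$ in total variation. They can therefore be written as $P_\pm=(1-\eta)Q+\eta Q_\pm$ for probability measures $Q,Q_+,Q_-$. Consequently, the entire view can be generated from an experiment that reveals each $\xi_{jik}$ independently with probability $\eta$.

Given the revealed set $\mathcal I$, the probability of any pattern of revealed signs is the expectation of

$$\prod_{(i,k)\in\mathcal I}\frac{1\pm\sin(at_{ji})}2 .$$

As a function of $g_{jl}$, this is a trigonometric polynomial with frequencies of magnitude at most $a|\mathcal I|/\sqrt L$. If $|\mathcal I|\le\sqrt L$, Lemma 4 shows that its expectation is the same under $q_+$ and $q_-$. The leakage is therefore at most

$$\mathbb P\{\operatorname{Bin}(J_0L,\eta)>\sqrt L\}\le(J_0L\eta)^{\sqrt L}.\qquad∎$$

**One stage.** Choose a power of four $L\in[\eta^{-1/4}/4,\ \eta^{-1/4}]$ and apply Lemma 7. Then apply Lemma 6, with $\kappa'=\kappa$ and a constant number $J_1$ of copies, to restore $\epsilon_0$-reliability.

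For $\eta$ below a constant $\eta_*$, we have $J_0L\eta\le e^{-4}$. The new leakage is then at most $J_1\exp(-2\eta^{-1/8})\le\exp(-\eta^{-1/8})$, after decreasing $\eta_*$ if necessary. Thus a stage preserves $\epsilon_0$-reliability and satisfies

$$\eta_{\rm new}\le\exp(-\eta^{-1/8}),\qquad n_{\rm new}\le n\eta^{-1/4},\qquad \frac{D_{\rm new}}{n_{\rm new}}\le C\,\frac Dn. \tag{6}$$

Decrease $\eta_*$ further so that $\eta_*^{-1/8}\ge48$ and $\exp(-\eta^{-1/8})\le\eta^2$ for all $\eta\le\eta_*$.

### C.4 THE FIRST CARRIER

This is the only step that uses the difference between the pilot and final noise levels.

**Lemma 8 (A constant-size start).** *For every $r\ge r_0$, there is an $\epsilon_0$-reliable carrier with one port, size at most $C$, and leakage at most $\eta_*/\sqrt r$.*

*Proof.* Begin with one coordinate and $B=0$. Draw $\beta$ from the density $\phi_1(x)(1+s\sin\omega x)$. After adding Gaussian noise of variance $u$, the density is

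$$\phi_{\sqrt{1+u}}(y)\Big\{1+sA_u\sin\frac{\omega y}{1+u}\Big\},\qquad A_u=\exp\Big\{-\frac{\omega^2u}{2(1+u)}\Big\}. \tag{7}$$

Hence

$$\mathbb E[sv]=A_1\int\psi(y)\phi_{\sqrt2}(y)\sin(\omega y/2)\,dy .$$

The odd integrable function $\psi\phi_{\sqrt2}$ is not continuously differentiable. Its Fourier transform is therefore not $O(|\omega|^{-3})$. Choosing the sign of $\omega$ suitably, we find arbitrarily large $|\omega|$ for which this carrier is $A_1|\omega|^{-3}$-informative. Lemma 6 makes it $\epsilon_0$-reliable with $J\le C\omega^6/A_1^2$ copies.

We bound the leakage of these copies directly. At $u=r'$, the chi-square divergence of (7) from $\phi_{\sqrt{1+r'}}$ is at most $\chi=A_{r'}^2\omega^2/(1+r')$. Tensorization and the triangle inequality bound the total variation between the two $J$-fold products by $\sqrt{e^{J\chi}-1}$. Since $r'\ge(1-\rho)r_0>1$,

$$J\chi\le\frac{C\omega^8}{r}\exp\Big\{-\omega^2\Big(\frac{r'}{1+r'}-\frac12\Big)\Big\}\le\frac{C\omega^8e^{-c\omega^2}}r .$$

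One sufficiently large admissible $|\omega|$, independent of $r$, gives the claim. ∎

### C.5 PROOF OF THEOREM 2

**Iterating.** Set $\eta_0=\eta_*/\sqrt r$ and $\eta_{k+1}=\exp(-\eta_k^{-1/8})$. Let $m$ be the first index with $\eta_m\le1/(100d)$.

The numbers $x_k=\eta_k^{-1/8}/16$ satisfy $x_0\ge3r^{1/16}$ and $x_{k+1}=e^{2x_k}/16\ge e^{x_k}$. Thus $\log^*(1/\eta_k)\ge k+\log^*r-C$, which implies $m\le\Delta+C$.

Apply $m$ stages to the carrier of Lemma 8. By (6), the result is $\epsilon_0$-reliable, has leakage at most $\eta_m$, and satisfies

$$S:=D/n\le e^{C(1+\Delta)},\qquad n\le10\sqrt d .$$

The second bound is trivial if $m=0$. Otherwise, $\eta_{k+1}\le\eta_k^2$ gives $n\le\prod_{k<m}\eta_k^{-1/4}\le\eta_{m-1}^{-1/2}$, and $\eta_{m-1}>1/(100d)$.

**A stronger final vote.** This carrier is $\frac12$-informative. Apply Lemma 6 with $J=\lceil C_1S^2\rceil$ and $\kappa'=\kappa J^{-1/4}$, where $C_1$ is a large constant. The result is $\epsilon$-reliable with $\epsilon=CJ^{-3/2}$. Encode the constant message $s=\theta\mathbf1$, where $\theta\in\{\pm1\}$. Write $v^0$ for the solution of this carrier in isolation.

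**Turning the message into a contrast.** Attach $n$ *probe* coordinates, each joined to one port with weight $\kappa$. The total size is $D'\le3JSn$. For the resulting matrix $B$, define

$$X=(I-B)^{-1/2},\qquad f=X(\beta,0),\qquad G_\pm=X(0,\mp\mu\mathbf1),$$

where the second block consists of the probes. Choose $\mu>2\lambda$ so that a standard normal exceeds $\mu-2\lambda$ in absolute value with probability at most $\epsilon$.

For source $G_\pm$, the input to (1) is $(\beta,\pm\mu\mathbf1)+\zeta$. Call the solution $v_\pm$, and compare it with $\widetilde v_\pm=(v^0,\pm\lambda\mathbf1)$. The latter satisfies (1) at every coordinate except possibly:

- a port whose isolated input violates $\theta z_j\ge2\lambda$;
- a probe with $|\zeta_j|>\mu-2\lambda$.

Each exception has probability at most $\epsilon$ and residual at most $2\lambda$. By (2), $\mathbb E\|v_\pm-\widetilde v_\pm\|^2\le C\epsilon n$. By Cauchy–Schwarz, replacing $v_\pm$ with $\widetilde v_\pm$ changes the expected unnormalized loss by at most

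$$C\sqrt{\epsilon nD'}\le Cn(S/\sqrt J)^{1/2}\le CC_1^{-1/4}n .$$

By (3),

$$\mathbb E\big[\|Z-X^{-\top}\widetilde v_-\|^2-\|Z-X^{-\top}\widetilde v_+\|^2\big]=4\kappa\lambda\sum_{j\text{ a port}}\mathbb Ev_j^0 .$$

Reliability gives $\theta\,\mathbb Ev^0_j\ge\lambda/2$ at every port. For large $C_1$, it follows that

$$\theta\,\mathbb E\big[\|\widehat f_{G_-}-f\|^2-\|\widehat f_{G_+}-f\|^2\big]\ge\kappa\lambda^2n. \tag{8}$$

**Filling the dimension.** We have $D'/n\le e^{C(1+\Delta)}$ and $n\le10\sqrt d$. Thus $\ell=\lfloor d/D'\rfloor\ge d^{1/3}$ for $d\ge d_0$. Use $\ell$ blocks with the same $\theta$ and independent seeds and encoders. On the remaining coordinates, let $X$ be the identity and set $f=G_\pm=0$.

The Lasso separates across blocks. Given $\theta$, the quantity $d\theta\{R_{G_-}(f)-R_{G_+}(f)\}$ is a sum of $\ell$ independent terms. Each is bounded by $CD'$ in absolute value and has mean at least $\kappa\lambda^2n$ by (8). Chebyshev's inequality gives

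$$\theta\{R_{G_-}(f)-R_{G_+}(f)\}\ge\frac{\kappa\lambda^2n\ell}{2d}\ge ce^{-C\Delta}, \tag{9}$$

except with probability $C(D'/n)^2/\ell$. This probability is at most $0.01$ for $d\ge d_0$.

**The pilot cannot read the message.** Let $\boldsymbol\beta=X^{-1}f$. Then $X^{-1}Y\sim N(\boldsymbol\beta,r(I-B))$, and $r(I-B)\succeq r'I$. The pilot can therefore be generated from the seeds and a draw from $N(\boldsymbol\beta,r'I)$.

Only the views of the stage-$m$ carriers depend on $\theta$. These carriers have at most $d$ ports in total. Changing their bits one at a time shows that the two joint laws of the seeds and the pilot are within $d\eta_m\le0.01$ in total variation.

Draw $\theta$ uniformly. Any rule, even one given all the seeds, selects $G_{-\theta}$ with probability at least $0.495$. By (9), its regret is at least $ce^{-C\Delta}$ with probability at least $0.485$.

This includes the rule that minimizes that probability separately for each value of the seeds. So there is one value of the seeds, fixing $X$ and $G_\pm$, for which the bound holds for every rule. Since the remaining average is over $f$, every rule has a target at which the probability is at least $0.48$. ∎

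## D THEOREM-LEVEL COMPARISON AND LITERATURE CONTEXT

**Current and future risk.** Bellec & Zhang (2021) bound the error of Stein's estimate at the observed noise level. The coupled bootstrap handles arbitrary estimators at a larger noise level (Oliveira et al., 2021). Anonymous (2027) moves to a smaller noise level for corrections that are linear in the labels. The frozen-source protocol and the later-budget comparison are taken from that paper.

**Extrapolation.** Orlitsky et al. (2016) establish the logarithmic horizon for unseen species. Kong & Valiant (2018) estimate the attainable error of linear prediction from a sublinear sample. The preprint arXiv:2612.50236 gives a Hölder modulus, sharp up to logarithms, for extrapolating population ridge bias curves. None of these treats a fit whose nonlinear coordinates interact.

**Simulation.** The function $h$ in Lemma 5 is a standard deconvolution kernel (Fan, 1991). Lou et al. (2024, 2025) use signed kernels to transform one statistical model approximately into another. Lemma 5 follows that idea, but places all approximation error in the unobserved mean and leaves the observation noise exactly Gaussian. This is what allows it to be iterated.

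**Hiding and decoding.** Distinct laws whose characteristic functions agree on an interval are classical (Feller, 1971). Lemma 8 is a scalar wiretap construction in the sense of Wyner (1975). Secret sharing with simple decoders is studied by Bogdanov et al. (2016), and Hadamard spreading appears in Forrelation (Aaronson & Ambainis, 2018). Alternating computation with majority restoration goes back to von Neumann (1956). The new step is (6): a stage, realized inside a nearly orthonormal Lasso, that reduces leakage exponentially at constant relative cost.

**Other tower bounds.** Towers occur in graph regularity (Gowers, 1997), and $\log^*$ occurs in private learning (Alon et al., 2019). The arguments here use neither regularity partitions nor Ramsey theory.
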